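# The Price of a Second and a Third Transport Cost in Factored Distributionally Robust Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Luong et al. (2026) proved that pessimistic policy learning over factored optimal-transport (OT) balls has regret of order $C^\star_{\rm rob}\sqrt{\log(|\mathcal X||\mathcal A|/\delta)/n}$, whatever the cost, the radius and the reward support. We show that this guarantee fails once two balls with the same center are intersected, and we determine what replaces it. On a space of $S$ contexts or $S$ reward values, with radius $\epsilon$, two balls give minimax regret $\sqrt{S\min\{S,1/\epsilon\}/n}$ up to a logarithmic factor. The sample complexity can therefore be quadratic in $S$, although linearly many samples learn the whole distribution in total variation. With $r\ge3$ balls the rate is $\sqrt{S/(\epsilon n)}$ down to exponentially small radii, and the worst-case sample complexity is $\min\{r,S\}^{\Theta(S)}$. The lower bounds use two actions and only constrain the marginal law of each of $r$ categorical features. If the $r$ budgets are instead charged to one coupling, the original guarantee survives with $r$ added to the logarithm.

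## 1 Introduction

A policy learned from logged data is often deployed on a population that differs from the logged one. Factored distributionally robust optimization (DRO) guards against this with one ambiguity set for the context law and another for each reward law (Mu et al., 2022; Shen et al., 2024).

When these sets are OT balls, Luong et al. (2026) obtain a minimax regret bound that does not deteriorate with the choice of cost. Two facts drive their proof. First, a robust reward can be estimated from $m$ observations at rate $m^{-1/2}$, regardless of the reward support. Second, the error from estimating the context law is absorbed by a single-policy coverage coefficient. The smallest context probability and the reward-support size, both present in earlier bounds, disappear.

Freedom in the cost invites the use of several costs. The stroke study of Luong et al. already has two candidate context costs and selects one by validation. An analyst may instead trust several statements at once: the age distribution moves by at most $\epsilon$, and so does the distribution of diagnoses. Each statement is an OT ball, and imposing both gives their intersection. The resulting set is smaller, and its robust value is still a linear program. We therefore ask: *does the guarantee for one arbitrary transport cost extend to several?*

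It does not. Both facts fail polynomially with two costs and exponentially with three.

### 1.1 Problem Setup

The context set $\mathcal X$ and action set $\mathcal A$ are finite, and rewards lie in $\mathcal Y\subseteq[0,1]$. The log consists of $n$ independent triples with
$$X\sim P^0,\qquad A\sim\pi^0_X,\qquad Y\sim Q^0_{X,A}.$$
A learner returns a policy from a given closed class $\Pi$ of stochastic policies.

We write $N_{x,a}$ for the count of cell $(x,a)$, $\widehat P$ for the empirical context law, and $\ell=\log(4|\mathcal X||\mathcal A|/\delta)$ for $\delta\in(0,1)$. For a measure $\mu$, we write $\mu h=\int h\,d\mu$ and denote its total mass by $|\mu|$.

### 1.2 Factored OT-DRO with Several Costs

Let $\Omega$ be a set of $S$ points. Take costs $c_1,\dots,c_r:\Omega^2\to[0,1]$ that vanish on the diagonal, and radii $\epsilon_1,\dots,\epsilon_r\in[\epsilon,1]$ with $\epsilon>0$. Any bounded cost can be rescaled to this range. Let $\mathcal T_j(P,P')$ be the least expected $c_j$-cost of a coupling of $P$ and $P'$. Define
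$$\mathcal U(P)=\{P':\mathcal T_j(P,P')\le\epsilon_j\text{ for all }j\le r\},\qquad \Phi_P(h)=\min_{P'\in\mathcal U(P)}P'h .$$

A *feature cost* has the form $\mathbf 1\{\phi(x)\ne\phi(z)\}$, and the level sets of $\phi$ are its *categories*. Its ball contains exactly the laws whose $\phi$-marginal is within the given radius in total variation (TV).

**Definition 1 (Robust value and coverage).** Let $q(x,a)$ be the least mean reward over the ambiguity set around $Q^0_{x,a}$. This set is either one OT ball on $[0,1]$, with a bounded lower semicontinuous cost, or an intersection as above on a finite $\mathcal Y$. Taking $\Omega=\mathcal X$, set
$$V(\pi)=\Phi_{P^0}(h_{\pi,q}),\qquad h_{\pi,q}(x)=\sum_a\pi_x(a)q(x,a).$$
For $\pi^\star\in\arg\max_\Pi V$, and with the convention $0/0=0$, set
$$C^\star_{\rm rob}=\sup_{P\in\mathcal U(P^0)}\sum_{x,a}\frac{P(x)\pi^\star_x(a)}{\sqrt{P^0(x)\pi^0_x(a)}} .$$

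With one ball on each side, these are the objective and coefficient of Luong et al. The rates below involve one further quantity, the *amplification factor*
$$\Lambda=\min\{\kappa_r(S),1/\epsilon\},\qquad \kappa_r(S)=\begin{cases}1,&r=1,\\ S,&r=2,\\ S\min\{r,2S\}^S,&r\ge3.\end{cases}$$
We write $\Lambda_{\mathcal X}$ and $\Lambda_{\mathcal Y}$ for its values on the context and reward sides.

### 1.3 Contributions

**Stability for any number of costs.** Proposition 1 shows that the robust value is $2\sqrt\Lambda$-Lipschitz in the Hellinger distance between centers. Theorem 1 turns this into a regret bound.

**A quadratic barrier for two costs.** Theorem 2 matches that bound up to a factor $\sqrt{\log S}$ in large samples, jointly in $S$, $\epsilon$ and $n$. It applies on both the context side and the reward side.

**An exponential barrier for three costs.** With three costs, the factor $1/\epsilon$ persists down to $\epsilon=2^{-S/7}$. Theorem 3 identifies the order of the exponent for every $r\ge3$.

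**The source of the difficulty.** Proposition 2 shows that budgets sharing one coupling cause no amplification. The barriers arise because each cost chooses its own coupling.

### 1.4 Related work

**Robust contextual bandits.** Table 1 compares our results with those for one ball. Le and Malick (2024) give generalization guarantees for one ball with a general cost in supervised learning.

| Ambiguity set | $S$ contexts, $C^\star_{\rm rob}=O(\sqrt S)$ | $S$ reward values, one context |
|---|---|---|
| One ball (Shen et al., 2024) | $O(1/\min_xP^0(x))$ | $O(S)$ |
| One ball (Luong et al., 2026) | $O(S)$ | $O(1)$ |
| $r$ budgets, one coupling (Prop. 2) | $O(S)$ | $O(r)$ |
| Two balls (Thms. 1, 2) | $\Theta(S\min\{S,1/\epsilon\})$ | $\Theta(S\min\{S,1/\epsilon\})$ |
| $r\ge3$ balls, $\epsilon\ge2^{-S/7}$ (Thms. 1, 2) | $\Theta(S/\epsilon)$ | $\Theta(S/\epsilon)$ |
| $r\ge3$ balls, worst radius (Thms. 1, 3) | $\min\{r,S\}^{\Theta(S)}$ | $\min\{r,S\}^{\Theta(S)}$ |

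*Table 1: Sample size for small regret $\Delta$, multiplied by $\Delta^2$, with two uniformly logged actions and $\epsilon\le1/200$. Logarithmic factors are omitted.*

**Several transport constraints.** Intersections of Wasserstein balls have been used to combine data sources (Awasthi et al., 2022; Rychener et al., 2024). Fan et al. (2023) place a ball around each marginal, and Chaouach et al. (2023) impose several budgets on one coupling. We know of no earlier minimax analysis of intersections around a common unknown center.

**Functional estimation.** Estimating $L_1$ or transport distances is known to be hard in large spaces (Jiao et al., 2018; Kato and Wang, 2026). On $S$ points with bounded costs, however, these functionals are Lipschitz in TV, so they never need more than $O(S/\Delta^2)$ samples. Our lower bounds exceed that level. We borrow the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

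**Linear programming.** Controlling sensitivity through the imbalance of elementary solutions is a classical technique; see Ekbatani et al. (2022). The contrast between two-way and three-way tables, including repeated doubling, underlies the universality theorem of De Loera and Onn (2006). For large $r$ we use the matrices of Alon and Vu (1997). Our contribution is the Hellinger bound and the constructions that turn these phenomena into nearly matching statistical rates.

## 2 Pessimistic Policy Learning with Several Costs

We first control the effect of moving the center of an ambiguity set, and then use this to set the learner's penalties.

### 2.1 Stability of the Robust Value

Call $(\gamma_1,\dots,\gamma_r)$ a *plan* if the $\gamma_j$ are nonnegative $S\times S$ matrices with common row sums $\mu$ and common column sums $\nu$. We call $\mu$ its source and $\nu$ its target.

**Lemma 1 (Decomposition of plans).** Every plan is a finite sum of plans whose sources satisfy $|\mu|\le\kappa_r(S)\,\mu(x)$ whenever $\mu(x)>0$.

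Thus one unit of mass at one point can enable the movement of at most $\kappa_r(S)$ units in total.

**Proposition 1 (Hellinger stability).** For all laws $P,R$ on $\Omega$ and all $h:\Omega\to[0,1]$,
$$|\Phi_P(h)-\Phi_R(h)|\le2\sqrt\Lambda\,\|\sqrt P-\sqrt R\|_2 .$$
If $R$ is the empirical law of $m$ draws from $P$, then with probability at least $1-u$,
$$\sup_h|\Phi_P(h)-\Phi_R(h)|\le\sqrt{8\Lambda(S+\log(1/u))/m}. \tag{1}$$

Appendix A proves both statements.

### 2.2 The Learner

We run the algorithm of Luong et al. with a different penalty. Let $B=\ell$ for a single reward ball, and $B=\Lambda_{\mathcal Y}(|\mathcal Y|+\ell)$ for an intersection.

1. In each cell, compute the robust reward $\widehat q(x,a)$ of the empirical reward law, using $0$ for an empty cell.
2. Set $\beta_{x,a}=\min\{1,\sqrt{8B/N_{x,a}}\}$ and $\underline q(x,a)=(\widehat q(x,a)-\beta_{x,a})_+$.
3. Return $\widehat\pi\in\arg\max_{\pi\in\Pi}\Phi_{\widehat P}(h_{\pi,\underline q})$.

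## 3 Regret Under Coverage and Amplification

**Theorem 1 (Upper bound).** With probability at least $1-\delta$,
$$V(\pi^\star)-V(\widehat\pi)\le8\,C^\star_{\rm rob}\sqrt{\frac Bn}+6\sqrt{\frac{\Lambda_{\mathcal X}(|\mathcal X|+\ell)}{n}} .$$

**Remark 1.** For the unrestricted policy class, the greedy policy for $\underline q$ is a maximizer under every center, so the second term can be dropped. A lower bound for that term must therefore use a restricted class.

Several budgets can also be imposed by requiring *one* coupling to satisfy all the cost constraints. We call these *shared budgets*. For feature costs, they bound the fraction of individuals whose $j$th feature changes, whereas an intersection bounds only the change in the $j$th marginal.

**Proposition 2 (Shared budgets).** Suppose the context set has any finite number of shared budgets. Suppose each reward set on $[0,1]$ has $r$ shared budgets, with positive radii and bounded, nonnegative, lower semicontinuous costs that vanish on the diagonal. Then the learner with $B=r+\ell$ satisfies, with probability at least $1-\delta$,
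$$V(\pi^\star)-V(\widehat\pi)\le11\,C^\star_{\rm rob}\sqrt{(r+\ell)/n}.$$

Both proofs are in Appendix B.

## 4 Minimax Lower Bounds

We isolate the two terms of Theorem 1 with two problems. Each has actions $0$ and $1$, logged with probability $1/2$ each, and only one unknown law.

- **Context problem.** There are $S$ contexts and only $P^0$ is unknown. Rewards are deterministic, and the reward set is a TV ball of radius $1/2$. The class $\Pi$ consists of the policies that use the same action distribution in every context.
- **Reward problem.** There is one context, there are $S$ reward values, and $\Pi$ is unrestricted. Only the reward law of action $1$ is unknown. Here $C^\star_{\rm rob}=\sqrt2$.

Below, $\alpha>0$ and $S_0$ are universal constants, and learners may be randomized.

**Theorem 2 (Lower bound at a given radius).** Let $S\ge S_0$, $r\ge2$, $0<\epsilon\le1/200$ and $n\ge1$. Put
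$$\underline\Lambda=\begin{cases}\min\{S,1/\epsilon\},&r=2,\\ \min\{2^{S/7},1/\epsilon\},&r\ge3.\end{cases}$$
In each problem, one can choose $r$ feature costs of radius $\epsilon$ and the known parts of the instance so that every learner satisfies, for some value of the unknown law,
$$\mathbb P\left(V(\pi^\star)-V(\widehat\pi)\ge\alpha\min\left\{\frac1{\log S},\sqrt{\frac{\underline\Lambda S}{n\log S}}\right\}\right)>\frac14 .$$
The context instances have full support and $C^\star_{\rm rob}\le4\sqrt S$.

We have $\underline\Lambda=\Lambda$ if $r=2$, or if $r\ge3$ and $\epsilon\ge2^{-S/7}$. In these cases, at constant confidence, Theorems 1 and 2 differ by a factor $O(\sqrt{\log S})$ once $n\ge\Lambda S\log S$.

The construction, given in Appendix C, has many rare contexts that form a bottleneck for the adversary. The marginal constraints tie each unit of mass passing this bottleneck to about $\underline\Lambda$ units moved among common contexts. The rare contexts stay rare under every admissible shift, so they barely affect $C^\star_{\rm rob}$. Their probabilities nevertheless determine which policy is best.

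**Remark 2 (Uniform coverage returns).** The context instances have $\underline P^0:=\min_xP^0(x)\asymp1/(\underline\Lambda S)$. For large $n$, the lower bound therefore reads $(n\underline P^0\log S)^{-1/2}$. This is the dependence on the rarest context that Luong et al. removed for one ball.

For the empirical robust value itself there is no logarithmic gap.

**Proposition 3 (Optimism of the empirical value).** For the parameters and costs of Theorem 2, there are $P^0$ and $h$ with
$$\mathbb E\,\Phi_{\widehat P}(h)-\Phi_{P^0}(h)\ge\alpha\min\{1,\sqrt{\underline\Lambda S/n}\}.$$

The last result shows that the growth of $\kappa_r(S)$ in $r$ is also necessary. It is proved in Appendix D.

**Theorem 3 (Lower bound for many costs).** For $S\ge S_0$ and $r\ge3$, there are $r$ feature costs and a positive radius with the following property. For every $n$ and in each problem, the known parts can be chosen so that every learner satisfies, for some value of the unknown law,
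$$\mathbb P\left(V(\pi^\star)-V(\widehat\pi)\ge\alpha\min\left\{1,\sqrt{\min\{r,S\}^{\alpha S}/n}\right\}\right)>\frac14 .$$
The context instances again have $C^\star_{\rm rob}\le4\sqrt S$.

**Remark 3 (Metric costs).** Replace each feature cost by the metric $\max\{c_j,\zeta\mathbf 1\{x\ne z\}\}$, with $0<\zeta<\epsilon$. The new set lies between the old sets of radii $\epsilon-\zeta$ and $\epsilon$. Mixing with the center shows that values change by at most $\zeta/\epsilon$. Taking $\zeta$ small, both theorems also hold for intersections of 1-Wasserstein balls.

## 5 Conclusion

The guarantee of Luong et al. extends to several budgets on one coupling, but not to an intersection of two balls. In the worst case, a second ball makes the sample complexity quadratic in the size of the space, and a third makes it exponential. At a fixed radius, the amplification is at most $1/\epsilon$.

Two gaps remain: the logarithmic factor between Theorems 1 and 2, and the constant in the exponent of Theorem 3. The hard features have many categories and a sparse joint support, so more structured features may allow faster rates.

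## Appendix A. Deterministic Properties and Confidence Bounds

### A.1 Decomposition of plans (Lemma 1)

For $r=1$, split the matrix into its entries.

For $r=2$, take a left and a right copy of $\Omega$. Send flow $\gamma_1(x,z)$ from left $x$ to right $z$, and flow $\gamma_2(x,z)$ from right $z$ to left $x$. Plans are exactly the nonnegative circulations, so they decompose into flows around simple cycles. The source of such a flow is constant on its support, which has at most $S$ points.

For $r\ge3$, plans form a pointed polyhedral cone, so it suffices to treat a plan $\gamma$ on an extreme ray. Let $H_j$ be the bipartite support graph of $\gamma_j$, on the $N\le2S$ vertices $\operatorname{supp}\mu\sqcup\operatorname{supp}\nu$. For each component of each $H_j$, with sides $U$ and $W$, impose the equation $\mu'(U)=\nu'(W)$. This system has $N$ unknowns and coefficients in $\{0,\pm1\}$, with $r$ nonzero entries per column.

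Given a solution $(\mu',\nu')$, solving along spanning trees gives signed matrices $\gamma'_j$, supported on $H_j$, with these marginals. Then $\gamma\pm t\gamma'$ are plans for small $t$. Extremality forces $\gamma'$ to be proportional to $\gamma$, so the solution space is the line through $(\mu,\nu)$.

Choose $N-1$ independent equations. By Cramer's rule, $(\mu,\nu)$ is proportional to the vector of their signed maximal minors. These are integers, and Hadamard's inequality bounds them by $\min\{r,2S\}^{(N-1)/2}$. Any two positive entries of $\mu$ therefore have ratio at most $\min\{r,2S\}^S$. Summing over at most $S$ entries proves the claim. ∎

### A.2 Hellinger stability (Proposition 1)

On the support of $P$, put $w=(1-R/P)_+$ and $\chi=\sum_xP(x)w(x)^2$. Wherever $R<P$, we have $(P-R)^2/P\le4(\sqrt P-\sqrt R)^2$. Hence $\chi\le4\|\sqrt P-\sqrt R\|_2^2$.

By symmetry, it suffices to prove $\Phi_R(h)\le\Phi_P(h)+\sqrt{\Lambda\chi}$. Let $P'$ attain $\Phi_P(h)$.

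**Step 1: the bound with $\kappa_r(S)$.** Optimal couplings from $P$ to $P'$ form a plan. Decompose it by Lemma 1 into pieces with sources $\mu_t$ and targets $\nu_t$. Let $w_t$ be the maximum of $w$ on $\operatorname{supp}\mu_t$. Since $\sum_t(1-w_t)\mu_t\le(1-w)P\le R$, the measure
$$\sigma=R-\sum_t(1-w_t)\mu_t$$
is nonnegative. Its mass is $\sum_tw_t|\mu_t|$.

Scale piece $t$ by $1-w_t$ and leave $\sigma$ in place. No cost increases, so $R'=\sum_t(1-w_t)\nu_t+\sigma$ belongs to $\mathcal U(R)$. Moreover, $R'h\le P'h+|\sigma|$. Since $\sum_t|\mu_t|=1$, Cauchy–Schwarz and Lemma 1 give
$$|\sigma|^2\le\sum_tw_t^2|\mu_t|\le\kappa_r(S)\sum_t\sum_x\mu_t(x)w(x)^2=\kappa_r(S)\chi .$$

**Step 2: the bound with $1/\epsilon$.** Let $\theta=\sqrt{\chi/\epsilon}$. The cases $\theta=0$ and $\theta\ge1$ are trivial. Otherwise, put
$$b=\sum_x\big((1-\theta)P(x)-R(x)\big)_+=\sum_xP(x)(w(x)-\theta)_+\le\chi/\theta=\theta\epsilon .$$
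The measure $(R-(1-\theta)P)_+$ has mass $\theta+b$. Scale it to a measure $\sigma$ of mass $\theta$, and set
$$\widetilde R=(1-\theta)P+\sigma,\qquad R'=(1-\theta)P'+\sigma .$$
Then $\mathcal T_j(\widetilde R,R')\le(1-\theta)\epsilon_j$. Also $\widetilde R\le\max\{R,(1-\theta)P\}$, so $\mathrm{TV}(\widetilde R,R)\le b$.

Gluing with a maximal coupling of $R$ and $\widetilde R$ adds at most $b$ to each cost, because $c_j\le1$. Thus $\mathcal T_j(R,R')\le\epsilon_j$ for every $j$, and $R'h\le P'h+\theta$.

**Step 3: concentration.** For the empirical law $R$ of $m$ draws, Agrawal (2020) proves
$$\mathbb E\,e^{tm\,\mathrm{KL}(R\|P)}\le(1-t)^{-(S-1)},\qquad0\le t<1.$$
Take $t=1/2$ and apply Markov's inequality. With probability at least $1-u$, we get $\mathrm{KL}(R\|P)\le2(S+\log(1/u))/m$. Since $\|\sqrt P-\sqrt R\|_2^2\le\mathrm{KL}(R\|P)$, this proves (1). ∎

## Appendix B. Policy-Learning Guarantees

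### B.1 Upper bound (Theorem 1)

We use three events, each with failure probability at most $\delta/4$.

**Rewards.** The first event is that $|\widehat q(x,a)-q(x,a)|\le\beta_{x,a}$ in every cell. For an intersection, apply (1) conditionally on the counts, with $u=e^{-\ell}$. For one ball, Proposition 1 of Luong et al. gives, with the required probability, the simultaneous radius
$$\sqrt{\pi/(2N_{x,a})}+\sqrt{\ell/(2N_{x,a})}\le\sqrt{8\ell/N_{x,a}} .$$
On this event, $0\le q-\underline q\le2\beta$.

**Counts.** Write $p_{x,a}=P^0(x)\pi^0_x(a)$. The second event is that $N_{x,a}\ge np_{x,a}/2$ whenever $np_{x,a}\ge8\ell$. Chernoff's bound controls its failure probability. On this event,
$$\beta_{x,a}\le4\sqrt{B/(np_{x,a})}$$
in every cell, because the right side exceeds $1$ when $np_{x,a}<8\ell$.

**Contexts.** By (1), we may take the third event to be
$$E_X:=\sup_h|\Phi_{\widehat P}(h)-\Phi_{P^0}(h)|\le\sqrt{8\Lambda_{\mathcal X}(|\mathcal X|+\ell)/n}.$$

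On all three events, monotonicity of $\Phi$ and the definition of $\widehat\pi$ give
$$V(\widehat\pi)\ge\Phi_{P^0}(h_{\widehat\pi,\underline q})\ge\Phi_{P^0}(h_{\pi^\star,\underline q})-2E_X .$$
Consequently,
$$V(\pi^\star)-V(\widehat\pi)\le\sup_{P\in\mathcal U(P^0)}P(h_{\pi^\star,q}-h_{\pi^\star,\underline q})+2E_X\le8C^\star_{\rm rob}\sqrt{B/n}+2E_X. \tag{2}$$
Since $2\sqrt8\le6$, the theorem follows. ∎

### B.2 Shared budgets (Proposition 2)

**Contexts.** A single coupling splits into its entries. Step 1 of A.2 then gives $|\sigma|=\mathrm{TV}(P,R)$, so $2E_X\le\|\widehat P-P^0\|_1$. As in Luong et al., Jensen's and McDiarmid's inequalities bound this, with probability at least $1-\delta/4$, by
$$\Big(\sum_x\sqrt{P^0(x)}+\sqrt{2\ell}\Big)\Big/\sqrt n\le3C^\star_{\rm rob}\sqrt{\ell/n}.$$
The last step uses $C^\star_{\rm rob}\ge\sum_x\sqrt{P^0(x)}\ge1$.

**Rewards.** Fix a cell with $m$ observations. The diagonal coupling is strictly feasible, so Lagrangian duality gives $q=\max_{\lambda\in K}\mathbb Ef_\lambda(Y)$, where
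$$K=\Big\{\lambda\ge0:\sum_j\lambda_j\epsilon_j\le1\Big\},\qquad f_\lambda(y)=\min_z\Big\{z+\sum_j\lambda_jc_j(y,z)\Big\}-\sum_j\lambda_j\epsilon_j .$$
The restriction to $K$ is harmless because the minimum lies in $[0,1]$. On $K$, the function $f_\lambda(y)$ is continuous and concave in $\lambda$, with values in $[-1,1]$. Likewise, $\widehat q=\max_K\widehat F$ for $\widehat F(\lambda)=m^{-1}\sum_if_\lambda(Y_i)$.

We combine two standard Gibbs-measure arguments (Kalai and Vempala, 2006; Xu and Raginsky, 2017). For $t>0$, let $\rho\propto e^{t\widehat F}$ on $K$, and let $Z(t)=\int_Ke^{t(\widehat F-\widehat q)}d\lambda$. Contracting $K$ toward a maximizer and using concavity shows that $t^rZ(t)$ is nondecreasing. Its logarithmic derivative gives $\widehat q\le\rho\widehat F+r/t$.

Let $\rho_i$ be defined as $\rho$, but without the $i$th summand. Then $\rho_i$ is independent of $Y_i$, and $\rho$ is its exponential tilt by $(t/m)f_\lambda(Y_i)$. Along the tilt, the derivative of the mean of $f_\lambda(Y_i)$ is a variance, which is at most $1$. Hence
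$$\mathbb E\,\rho f_\cdot(Y_i)\le\mathbb E\,\rho_if_\cdot(Y_i)+t/m\le q+t/m .$$
Taking $t=\sqrt{rm}$ gives $q\le\mathbb E\widehat q\le q+2\sqrt{r/m}$, where the first inequality is Jensen's.

One observation changes $\widehat q$ by at most $1/m$. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$,
$$|\widehat q-q|\le2\sqrt{r/m}+\sqrt{\ell/m}\le\sqrt{8(r+\ell)/m}.$$
A union bound over cells and (2) finish the proof. ∎

## Appendix C. Proof of the Lower Bound (Theorem 2)

Repeating a cost leaves the ambiguity set unchanged, so assume $r\in\{2,3\}$. In this appendix, write $\Lambda$ for $\underline\Lambda$. For $S_0\ge200$, we have $200\le\Lambda\le1/\epsilon$.

### C.1 Step 1: Reduction to a threshold test

**Lemma 2.** Fix the costs and radii, a function $h:\Omega\to[0,1]$, a threshold $\tau$ and a gap $\Delta>0$. Suppose two priors on $P$ give probability at least $0.9$ to $\{\Phi_P(h)\le\tau-\Delta\}$ and $\{\Phi_P(h)\ge\tau+\Delta\}$, respectively. Suppose also that the corresponding mixtures of $P^{\otimes n}$ are within $1/4$ in TV. Then in each problem the known parts can be chosen so that every learner has regret at least $\Delta/4$, with probability above $1/4$, for some $P$ in the support of a prior.

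*Proof.* In the context problem, let $P^0=P$ and give actions $0$ and $1$ the rewards $\tau$ and $h(x)$. The reward ball halves these values. Playing action $1$ with probability $s$ therefore has value $\frac12\big((1-s)\tau+s\Phi_P(h)\big)$.

In the reward problem, identify each $x\in\Omega$ with a distinct reward in $[0,1]$ within $\Delta/4$ of $h(x)$. Give action $1$ the law $P$. Give action $0$ a fixed law $R$ with $\Phi_R(h)=\tau$, which exists by the continuity in Proposition 1. The two robust rewards are within $\Delta/4$ of $\Phi_P(h)$ and $\tau$.

In either problem, on the stated events, giving the worse action probability at least $1/2$ costs at least $\Delta/4$. The log can be simulated from $n$ draws of $P$. Hence the test $\mathbf 1\{s>1/2\}$, applied to the learner's output, errs with probability at least $3/8$ under one of the priors. Finally, $3/8-0.1>1/4$. ∎

### C.2 Step 2: Hard instances

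Let $k=\lfloor S/6\rfloor$. There are $3k$ *rare* points $\mathsf a_i,\mathsf b_i,\mathsf c_i$, for $i\le k$. All other points are *common*. They include a reservoir $\mathsf o$ and the following points.

- If $r=2$, a chain $\mathsf x_1,\dots,\mathsf x_{L+1}$, with $L=\lfloor\Lambda/100\rfloor$.
- If $r=3$, a chain $\mathsf x_1,\mathsf x_2,\mathsf x_3$ and points $\mathsf v_t,\mathsf w_t,\mathsf u_{t+1}$ for $0\le t<L$, with $L=\lfloor\log_2(\Lambda/100)\rfloor$. We write $\mathsf u_0=\mathsf x_3$.

In both cases $L\ge1$. At most $S$ points are needed, because $L\le S/100$ in the first case and $L\le S/7$ in the second.

The categories are listed below. For each feature, all points not listed form one further category.

| Feature | Bottleneck | Chain links | Doubling ($r=3$ only) |
|---|---|---|---|
| 1 | each $\{\mathsf a_i,\mathsf b_i\}$; the hub $\{\mathsf c_1,\dots,\mathsf c_k,\mathsf x_1\}$ | $\{\mathsf x_t,\mathsf x_{t+1}\}$, $t$ even | each $\{\mathsf v_t,\mathsf w_t,\mathsf u_{t+1}\}$ |
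| 2 | each $\{\mathsf b_i,\mathsf c_i\}$ | $\{\mathsf x_t,\mathsf x_{t+1}\}$, $t$ odd | each $\{\mathsf u_t,\mathsf v_t\}$ |
| 3 | none | none | each $\{\mathsf u_t,\mathsf w_t\}$ |

Define $h$, a gain $G$ and a constant $\epsilon'$ as follows, with $h=1/2$ at all unspecified points.

- If $r=2$, set $h(\mathsf x_t)=(1+(-1)^t)/2$ for $t\ge2$, $G=L/2$ and $\epsilon'=2\epsilon$.
- If $r=3$, set $h(\mathsf u_L)=0$, $G=2^{L-1}$ and $\epsilon'=5\epsilon/2$.

In both cases $G\ge\Lambda/400$.

Let $p=1/(k\Lambda)$. For $\xi\in[-\frac12,\frac12]^k$, set
$$P_\xi(\mathsf a_i)=p(1+\xi_i),\qquad P_\xi(\mathsf b_i)=p,\qquad P_\xi(\mathsf c_i)=p(1-\xi_i).$$
Give every common point mass $1/(4S)$. Add $3/\Lambda$ to each $\mathsf x_t$, and $2^{t+2}/\Lambda$ to each of $\mathsf v_t$ and $\mathsf w_t$. The total assigned is at most $0.015+0.25+0.045+0.08<1/2$. Put the remainder on $\mathsf o$.

### C.3 Step 3: Robust value and coverage

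For a law $P$, define $\operatorname{cap}(P)=\sum_i\min\{P(\mathsf a_i),P(\mathsf c_i)\}$.

**Lemma 3.** Every law $P$ satisfies $\Phi_P(h)\ge Ph-G(\operatorname{cap}(P)+\epsilon')$. Equality holds for every $P_\xi$.

*Proof.* Let $P'\in\mathcal U(P)$ and $d=P'-P$. If $g$ is a function of one feature with values in $[0,M]$, then $|dg|\le M\epsilon$.

Let $I=\{i:P(\mathsf a_i)<P(\mathsf c_i)\}$ and $E=\{\mathsf a_i:i\in I\}\cup\{\mathsf c_i:i\notin I\}$. Since $P'\ge0$, we have $-d(E)\le P(E)=\operatorname{cap}(P)$.

Let $U_t$ be the union of the hub, the sets $\{\mathsf a_i,\mathsf b_i\}$ for $i\in I$, and the links $\{\mathsf x_j,\mathsf x_{j+1}\}$ with even $j<t$. Let $W_t$ be the union of the sets $\{\mathsf b_i,\mathsf c_i\}$ for $i\in I$ and the links with odd $j<t$. These are unions of categories of features 1 and 2, respectively. Cancellation gives
$$(-1)^{t-1}\mathbf 1_{\mathsf x_t}=\mathbf 1_{U_t}-\mathbf 1_{W_t}-\mathbf 1_E. \tag{3}$$
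Thus $(-1)^{t-1}d(\mathsf x_t)\le\operatorname{cap}(P)+2\epsilon$. Since $dh=d(h-\frac12)$, summing over $t\ge2$ proves the inequality for $r=2$.

For $r=3$, iterate the identity
$$\mathbf 1_{\mathsf u_{t+1}}=2\cdot\mathbf 1_{\mathsf u_t}+\mathbf 1_{\{\mathsf v_t,\mathsf w_t,\mathsf u_{t+1}\}}-\mathbf 1_{\{\mathsf u_t,\mathsf v_t\}}-\mathbf 1_{\{\mathsf u_t,\mathsf w_t\}}$$
and apply (3) to $\mathsf u_0=\mathsf x_3$. This gives $2^{-L}\mathbf 1_{\mathsf u_L}=g_1-g_2-g_3-\mathbf 1_E$, where
$$\begin{aligned}g_1&=\mathbf 1_{U_3}+\sum_t2^{-t-1}\mathbf 1_{\{\mathsf v_t,\mathsf w_t,\mathsf u_{t+1}\}},\\ g_2&=\mathbf 1_{W_3}+\sum_t2^{-t-1}\mathbf 1_{\{\mathsf u_t,\mathsf v_t\}},\\ g_3&=\sum_t2^{-t-1}\mathbf 1_{\{\mathsf u_t,\mathsf w_t\}} .\end{aligned}$$
Each $g_j$ is a function of feature $j$. Their ranges lie in $[0,1]$, $[0,1]$ and $[0,\frac12]$. Hence $d(\mathsf u_L)\le2^L(\operatorname{cap}(P)+5\epsilon/2)$, which proves the inequality.

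For equality at $P_\xi$, put $f_i=p(1-|\xi_i|)$ and $s=\sum_if_i+2\epsilon\le3/\Lambda$. Set
$$d(\mathsf a_i)=d(\mathsf c_i)=-f_i,\quad d(\mathsf b_i)=f_i,\quad d(\mathsf x_1)=s-\epsilon,\quad d(\mathsf x_t)=(-1)^{t-1}s\ \ (t\ge2).$$
If $r=3$, also set $d(\mathsf v_0)=-s$ and $d(\mathsf w_0)=-s-\epsilon$, and for $t\ge1$,
$$d(\mathsf u_t)=2^t(s+\epsilon/2),\qquad d(\mathsf v_t)=d(\mathsf w_t)=-d(\mathsf u_t).$$
Let $d$ vanish on unused points, and choose $d(\mathsf o)$ to make the total zero.

No point other than $\mathsf o$ loses more than its mass. The gains at those points sum to less than $1/2$, which the reservoir can supply. So $P_\xi+d$ is a law.

For each feature, exactly one listed category changes mass, and it changes by $\pm\epsilon$. These categories are the hub, $\{\mathsf x_1,\mathsf x_2\}$ and $\{\mathsf u_0,\mathsf w_0\}$, respectively. The unlisted category compensates. Thus $P_\xi+d\in\mathcal U(P_\xi)$, and it attains the bound. ∎

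The mean $P_\xi h$ does not depend on $\xi$. Lemma 3 therefore gives, for a constant $\tau_0$,
$$\Phi_{P_\xi}(h)=\tau_0+\frac G\Lambda\cdot\frac1k\sum_i|\xi_i|. \tag{4}$$

It remains to bound the coverage. Apply the constraints to $\bigcup_i\{\mathsf a_i,\mathsf b_i\}$ and $\bigcup_i\{\mathsf b_i,\mathsf c_i\}$. Every admissible law gives the rare points total mass at most $4kp+2\epsilon\le6/\Lambda$. Rare points have nominal mass at least $p/2$, and common points have at least $1/(4S)$. Hence
$$C^\star_{\rm rob}\le\sqrt2\left(\frac6\Lambda\sqrt{2k\Lambda}+2\sqrt S\right)\le4\sqrt S .$$

### C.4 Step 4: Moment matching and testing

We use Lemma 1 of Cai and Low (2011), together with Bernstein's lower bound for polynomial approximation of $|t|$. For every even $J\ge2$, they give laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $J$. Their first absolute moments satisfy $m_1-m_0\ge\alpha_0/J$, for a universal $\alpha_0>0$.

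Set
$$J=2\lceil4\log S\rceil,\qquad\eta^2=\min\{1/4,\ J/(2e^2np)\}.$$
Under prior $\iota\in\{0,1\}$, draw the $\xi_i/\eta$ independently from $\nu_\iota$. Let
$$\tau=\tau_0+\frac G\Lambda\,\eta\,\frac{m_0+m_1}2,\qquad\Delta=\frac{\alpha_0\eta}{1600J}.$$
By Chebyshev's inequality, $k^{-1}\sum_i|\xi_i|$ is within $\alpha_0\eta/(4J)$ of its mean except with probability $4J^2/(\alpha_0^2k)$. This is at most $0.1$ for large $S_0$. By (4) and $G/\Lambda\ge1/400$, the separation condition of Lemma 2 holds.

Next merge $\mathsf a_i$ with $\mathsf c_i$ in the sample, for each $i$. The law of the merged sample does not depend on $\xi$. Given it, pair $i$ contributes $N_i$ independent signs of mean $\xi_i$, where $N_i\sim\mathrm{Bin}(n,2p)$ is its count.

Relative to uniform signs, these have density $\prod_l(1+\xi_is_l)$. Expanding in the orthonormal monomials of the signs, the terms of degree at most $J$ agree under the two priors. The conditional TV distance $T_i$ between the two mixtures therefore satisfies
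$$T_i^2\le\sum_{j>J}\binom{N_i}j\eta^{2j}.$$
Since $\mathbb E\binom{N_i}j\le(2np)^j/j!$,
$$\mathbb ET_i^2\le\sum_{j>J}\left(\frac{2enp\eta^2}j\right)^j\le\sum_{j>J}e^{-j}\le S^{-8}.$$
The conditional mixtures are products over $i$, so the full TV distance is at most $kS^{-4}\le1/4$.

Lemma 2 now applies. Since $1/p=k\Lambda$, the gap $\Delta$ has the order stated in Theorem 2. ∎

### C.5 Optimism of the empirical value (Proposition 3)

Take $P^0=P_\xi$ with $\xi=0$. Let $D_i$ be the count of $\mathsf a_i$ minus the count of $\mathsf c_i$. Then $\mathbb ED_i^2=2np$ and $\mathbb ED_i^4\le2np+3(2np)^2$. Hölder's inequality gives $\mathbb E|D_i|\ge2np/\sqrt{1+6np}$.

Apply the inequality of Lemma 3 at $\widehat P$ and the equality at $P^0$. This yields
$$\mathbb E\,\Phi_{\widehat P}(h)-\Phi_{P^0}(h)\ge\frac G{2n}\sum_i\mathbb E|D_i|\ge\frac1{400\sqrt{1+6n/(k\Lambda)}}.\qquad∎$$

## Appendix D. Proof of the Lower Bound for Many Costs (Theorem 3)

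### D.1 Step 1: A system with large gain

We construct a set $Z$ of at most $S-1$ points, containing a point $\mathsf u_0$, and categories inside $Z$ for at most $r$ features. The equations $d(U)=0$, one for each listed category $U$, will have a one-dimensional solution space in $\mathbb R^Z$. It will be spanned by a vector $z$ with
$$z(\mathsf u_0)=-1,\qquad G:=\sum_{x\in Z\setminus\{\mathsf u_0\}}|z(x)|\ge\min\{r,S\}^{\alpha S}. \tag{5}$$
As before, the unlisted points form one further category of each feature.

The doubling categories of C.2 alone, with $L=\lceil S/4\rceil$, give $G\ge2^{S/4}$. This proves (5) whenever $\min\{r,S\}$ is below a fixed constant.

Otherwise let $b=\lfloor\min\{r,S\}/4\rfloor$. Alon and Vu (1997) prove that the largest possible absolute entry of the inverse of an invertible $b\times b$ zero-one matrix is $b^{(1/2+o(1))b}$. For large $b$, we can therefore choose such a matrix $M$ and indices $i,j$ with $|(M^{-1})_{ij}|\ge b^{b/3}$.

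A *block* consists of an input point and $b$ new points. Each row of $M$ defines a category on the new points, and the input is added to the category of row $j$. The block's equations force the vector on the new points to be $-d(\text{input})M^{-1}e_j$. Call the $i$th new point the output.

Starting from $\mathsf u_0$, join $\lfloor(S-2)/b\rfloor\ge S/(2b)$ blocks, using each output as the next input. Assign the $b$ categories of each odd block to features $1,\dots,b$, one per feature. Assign those of each even block to features $b+1,\dots,2b$. Categories of the same feature are then disjoint. This gives $G\ge b^{S/6}$, which proves (5).

### D.2 Step 2: Robust value and coverage

Let $h=(1-\operatorname{sign}z)/2$ on $Z\setminus\{\mathsf u_0\}$, and $h=1/2$ elsewhere. Fix a reservoir $\mathsf o\notin Z$. For $\theta\in[1/(16G),1/(8G)]$, define $P_\theta$ as follows. Give $\mathsf u_0$ mass $\theta$ and every other point mass $1/(4S)$. Add $|z(x)|/(8G)$ to each $x\in Z\setminus\{\mathsf u_0\}$. Put the remainder, which is at least $1/2$, on $\mathsf o$.

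At radius zero, every admissible shift equals $tz$ on $Z$ for some $t\le\theta$. The choice $t=\theta$ is feasible when balanced at $\mathsf o$. Hence
$$\Phi_{P_\theta}(h)=P_\theta h-G\theta/2,$$
and $P_\theta h$ does not depend on $\theta$. The value thus drops by $1/32$ across the interval. Moreover, $\|d\|_1\le2$ forces $|d(\mathsf u_0)|\le2/G$ for any solution $d$ of the category equations.

By compactness, we can fix a positive radius at which the drop is at least $1/64$ and every admissible shift satisfies $|d(\mathsf u_0)|\le3/G$. For this radius and large $S_0$,
$$C^\star_{\rm rob}\le\sqrt2\left(13/\sqrt G+2\sqrt S\right)\le4\sqrt S .$$

### D.3 Step 3: Binary testing

Divide the interval of $\theta$ into $K=\lceil\sqrt{n/G}\rceil$ equal parts. The value drops by at least $1/(64K)$ across one part, with endpoints $\theta$ and $\theta'$. The two laws differ only at $\mathsf u_0$ and $\mathsf o$, so
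$$\chi^2(P_\theta\|P_{\theta'})\le\frac{16G+2}{(16GK)^2}\le\frac1{8n}.$$
Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality shows that their $n$-fold products are within $1/4$ in TV.

Apply Lemma 2 with point priors, with $\tau$ the midpoint of the two values, and with $\Delta=1/(128K)$. Since $1/K\ge\frac12\min\{1,\sqrt{G/n}\}$, the theorem follows from (5). ∎
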